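\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\T{{\mathbb T}}
\def\F{{\mathbb F}}
\def\E{\mathcal{E}}
\def\EE{\mathbb{E}}
\def\P{\mathbb{P}}
\def\NN{\mathcal{N}}
\def\I{\mathbb{I}}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Counting band circulants and graphs of small energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the number of circulant graphs with $n$ vertices, band width $b$ and energy (trace norm) at most $Kn$ is $\exp\big((\frac\pi4+o(1))K^2\ln\frac b{K^2}\big)$, provided that $K\to\infty$, $K^2=o(b)$ and $b\le\beta n$ for a fixed $\beta<\frac12$. In the same range of $K$, the same formula with $\frac4\pi$ in place of $\frac\pi4$ counts the subsets of $\{1,\dots,b\}$ whose exponential sums have $L^1$ norm at most $K$. We also find the exact lower tail rate for the energy of sparse random circulants of prescribed growing degree, and prove that $2^{(2+o(1))n^{3/2}}$ graphs on $n$ vertices are not hyperenergetic.
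\end{abstract}

\section{Introduction}\label{S0}

The energy of a graph is the sum of the absolute values of its eigenvalues \cite{LSG}. Its typical size is known in several ensembles. Nikiforov \cite{Nik} showed that it is $(\frac4{3\pi}+o(1))n^{3/2}$ for almost all graphs on $n$ vertices. Blackburn and Shparlinski \cite{BSh} found the order of its average over circulant graphs of a given degree. Koshkin \cite{Kos} considered circulants in which each of the jump sizes $1,\dots,b$ is present with probability $p$, and obtained the asymptotic value
\begin{equation}\label{Kosh}
\frac2{\sqrt\pi}\,n\sqrt{b\,p\,(1-p)}.
\end{equation}
He also bounded the probabilities of large deviations by Talagrand's inequality, and left open whether the bound is optimal.

These results say that graphs of small energy are rare. We ask how many there are. For circulants the energy per vertex is the $L^1$ norm of a cosine sum, so this is a counting version of the inverse Littlewood problem, which asks for a description of the sets $A$ of integers for which $\|\sum_{k\in A}z^k\|_1$ is small. The norm is at least $c\ln|A|$ \cite{Kon,MPS}. Sets for which it has this order are studied by Bloom and Green \cite{BG}, and inverse theorems for them appear in the recent preprints \cite{Als,SL}. For sets of norm at most $K$, Bedert \cite{Bed} bounds the size of dissociated subsets by $O(K^2\ln|A|)$. The best general bound we know of on the number of such sets in $\{1,\dots,b\}$ is $\exp O(K^2\ln^2b)$. It follows from random sampling of frequencies as in \cite{BS}; see \cite{Ald,HR} for related covering and counting estimates.

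In this paper we remove the extra logarithm and determine the constant, in the whole range $K\to\infty$, $K=o(\sqrt b)$. No assumption is made on the size of the set. The answer is the one suggested by \eqref{Kosh}: on the logarithmic scale, sparse random sets already account for the count. For graphs we obtain the constant when $b/n$ stays away from $\frac12$, and the order of magnitude otherwise. We also count general graphs of small energy, for which the answer is different.

Section \ref{S1} states the results and Section \ref{S2} compares them across ensembles. Section \ref{S3} reduces the sharp counts to three lemmas, which are proved in Sections \ref{S4}--\ref{S6}. Toeplitz graphs and general graphs are treated in Section \ref{S7}. Section \ref{S8} gives one more consequence and the questions left open.

\section{Preliminaries and main results}\label{S1}

We write $\E(A)$ for the sum of the singular values of a matrix $A$, and $\E(G)$ for the same sum for the adjacency matrix of a graph $G$. The unit circle $\T$ and its finite subgroups carry their invariant probability measures, and $\wh F(k):=\int Fz^{-k}$. The Hardy spaces are denoted $H^p$.

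\begin{definition}
For $b<\frac n2$ and $J\subseteq\{1,\dots,b\}$, the {\sl circulant graph} $G\langle J\rangle$ has vertex set $\Z_n$, with $i$ and $j$ adjacent when $i-j\in J\cup-J$. We denote by $\NN_{n,b}(K)$ the number of such sets $J$ with $\E(G\langle J\rangle)\le Kn$.
\end{definition}
\noindent The characters of $\Z_n$ diagonalize the adjacency matrix, so
\begin{equation}\label{Enrg}
\frac1n\,\E(G\langle J\rangle)=\frac1n\sum_{z^n=1}\Big|\sum_{k\in J}(z^k+z^{-k})\Big|.
\end{equation}

\begin{theorem}\label{CircThm}
Let $b<\frac n2$, $K\to\infty$ and $b/K^2\to\infty$.

{\rm(i)} If $b\le\beta n$ for a fixed $\beta<\frac12$, then
$$
\ln\NN_{n,b}(K)=\Big(\frac\pi4+o(1)\Big)K^2\ln\frac b{K^2}.
$$

{\rm(ii)} Without this restriction, the ratio of $\ln\NN_{n,b}(K)$ to $K^2\ln\frac b{K^2}$ lies between $\frac\pi4-o(1)$ and $4e+o(1)$.
\end{theorem}

\begin{theorem}\label{SumThm}
Let $K\to\infty$ and $b/K^2\to\infty$. The number of $x\in\{0,1\}^b$ with $\big\|\sum_{k=1}^bx_kz^k\big\|_{L^1(\T)}\le K$ is
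$$
\exp\Big(\Big(\frac4\pi+o(1)\Big)K^2\ln\frac b{K^2}\Big).
$$
The same formula holds for the number of such $x\in\Z^b$.
\end{theorem}

\noindent When the degree is prescribed, the band can be as wide as the graph allows.

\begin{theorem}\label{DevThm}
Let $J$ be a uniformly random $d$-element subset of $\{1,\dots,b\}$, where $b<\frac n2$, $d\to\infty$ and $b/d\to\infty$. For each fixed $t\in(0,1)$,
$$
\ln\P\Big\{\E(G\langle J\rangle)\le t\,\frac2{\sqrt\pi}\,n\sqrt d\Big\}=-\big(1-t^2+o(1)\big)\,d\ln\frac bd.
$$
\end{theorem}

\begin{theorem}\label{GenThm}
Let $n\to\infty$ and $\sqrt n\,\ln^3n\le E\le n^{3/2}/\ln^8n$. The number of graphs on $\{1,\dots,n\}$ with energy at most $E$ is $2^{(1+o(1))E\sqrt n}$.
\end{theorem}

\section{Comparison of graph ensembles}\label{S2}

Theorem \ref{CircThm} gives a converse to \eqref{Kosh} in the sparse range. Let $b\le\beta n$, $d\to\infty$ and $d=o(b)$, and take any family of $\binom bd$ circulant graphs of band width $b$, whatever their degrees. Then all but a vanishing fraction of them have energy at least $(\frac2{\sqrt\pi}-o(1))n\sqrt d$. This is the value \eqref{Kosh} at $p=d/b$. So no family of this size has asymptotically smaller typical energy than the random one.

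For $p=\frac12$ and $b\le\beta n$ the theorem gives the far lower tail of Koshkin's ensemble. If $\eps\to0$ and $\eps\sqrt b\to\infty$, then
$$
\P\big\{\E\le\eps n\sqrt b\big\}=2^{-b}\exp\Big(\Big(\frac\pi2+o(1)\Big)\,b\,\eps^2\ln\frac1\eps\Big).
$$
For this event \cite[Thm.\,2]{Kos} gives the upper bound $\exp(-(\frac1{8\pi}+o(1))b)$. Theorem \ref{DevThm} with odd $n$ and $b=\frac{n-1}2$ applies to the ensemble of all circulants of degree $2d$, which is the one studied in \cite{BSh}.

The Toeplitz graph with jump set $J$ has vertices $1,\dots,n$, with $i$ and $j$ adjacent when $|i-j|\in J$. We show in Section \ref{S7} that Theorem \ref{CircThm}(i) also holds for these graphs if $b=o(n)$.

General graphs of small energy are far more numerous. A graph is called hyperenergetic if $\E>2n-2$ and hypoenergetic if $\E<n$ \cite{LSG}. By Theorem \ref{GenThm} there are $2^{(2+o(1))n^{3/2}}$ graphs that are not hyperenergetic, and $2^{(1+o(1))n^{3/2}}$ hypoenergetic ones. Here the count is attained by bipartite graphs with one side of size of order $\sqrt n$.

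\section{Outline of proof}\label{S3}

We treat two cases together.
\begin{itemize}
\item[(R)] $\Theta$ is the group of $n$-th roots of unity, $b<\frac n2$, $e_k:=(z^k+z^{-k})/\sqrt2$ and $\F:=\R$.
\item[(C)] $\Theta:=\T$, $e_k:=z^k$ and $\F:=\C$.
\end{itemize}
The functions $e_1,\dots,e_b$ are orthonormal on $\Theta$, and so are $z^2,z^4,\dots,z^{2b}$. Put $F_x:=\sum_{k=1}^bx_ke_k$, and let $|x|$ be the Euclidean norm. Let $Z$ be the standard Gaussian variable in $\F$, with $\EE|Z|^2=1$, and put $\kappa:=\EE|Z|$. Then $\kappa^{-2}=\frac\pi2$ in case (R) and $\kappa^{-2}=\frac4\pi$ in case (C).

A polynomial of $L^1$ norm $K$ can have far more than $K^2$ terms, as the Dirichlet kernel shows. The first lemma says that, up to changes in $O(K^2)$ terms, there are few such polynomials.

\begin{lemma}\label{Cover}
For each $\eta\in(0,1)$ there is $M$ with the following property. If $K\ge1$ and $N\ge K^2$, then the polynomials $P\in\Z[z]$ with $\deg P<N$ and $\|P\|_{L^1(\T)}\le K$ can be covered by at most $\exp\big(\eta K^2\ln\frac N{K^2}+MK^2\big)$ balls of radius $MK$ in $L^2(\T)$.
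\end{lemma}

\noindent The second lemma counts the polynomials within one ball, and produces the constant.

\begin{lemma}\label{Local}
For each $\eta\in(0,1)$ and $M\ge1$ there is $C$ with the following property. If $K\ge C$, $b\ge K^2$ and $F_*\in L^1(\Theta)$, then the number of $x\in\Z^b$ with $|x|\le MK$ and $\|F_*+F_x\|_{L^1(\Theta)}\le K$ is at most
$$
\exp\Big((1+\eta)\kappa^{-2}K^2\ln\frac b{K^2}+CK^2\Big).
$$
\end{lemma}

\noindent The matching lower bound comes from the central limit theorem.

\begin{lemma}\label{Lower}
Let $K\to\infty$, $b/K^2\to\infty$, and let $I\subseteq\{1,\dots,b\}$ have at least $\frac b2$ elements. Then at least $\exp\big((\kappa^{-2}-o(1))K^2\ln\frac b{K^2}\big)$ sets $J\subseteq I$ satisfy $|J|\le\kappa^{-2}K^2$ and $\|\sum_{k\in J}e_k\|_{L^1(\Theta)}\le K$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{CircThm}(i) and \ref{SumThm}]
We count the $x\in\Z^b$ with $\|F_x\|_{L^1(\Theta)}\le K$. In case (C), Lemma \ref{Cover} divides them into at most $\exp\big(\eta K^2\ln\frac b{K^2}+O(K^2)\big)$ classes of diameter $O(K)$, with constants depending on $\eta$.

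In case (R), let $\mathcal F_q$ be the Fej\'er kernel with coefficients $(1-|k|/q)_+$, and put $\mathcal V:=\big((n-b)\mathcal F_{n-b}-b\mathcal F_b\big)/(n-2b)$. Its coefficients equal $1$ for $|k|\le b$ and vanish for $|k|\ge n-b$. Hence $F_x(w)=\frac1n\sum_{z^n=1}F_x(z)\mathcal V(w/z)$ for all $w\in\T$, and $\|F_x\|_{L^1(\T)}\le K/(1-2\beta)$. Apply Lemma \ref{Cover} to the integer polynomials $\sqrt2\,z^bF_x$, with $cK$ and $\eta/c^2$ in place of $K$ and $\eta$, where $c:=\sqrt2/(1-2\beta)$. This gives the same division into classes, with constants that also depend on $\beta$.

Choose $x'$ in each class and apply Lemma \ref{Local} to the differences $x-x'$, with $F_*=F_{x'}$. Since $\eta$ is arbitrary, the logarithm of the total count is at most $(\kappa^{-2}+o(1))K^2\ln\frac b{K^2}$. By Lemma \ref{Lower}, vectors in $\{0,1\}^b$ attain this bound. Case (C) is Theorem \ref{SumThm}. In case (R) the energy is $\sqrt2\,n\|F_x\|_{L^1(\Theta)}$ by \eqref{Enrg}, and replacing $K$ with $K/\sqrt2$ gives Theorem \ref{CircThm}(i). The lower bound did not use $\beta$, so it also holds in Theorem \ref{CircThm}(ii).
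\end{proof}

We will use two elementary counts. There are at most $2^{2p+q}$ integer vectors of length $p$ with $\ell^1$ norm at most $q$. Also, for $N\ge K^2$,
\begin{equation}\label{Binom}
\sum_{j\le q}\binom Nj\le\Big(\frac N{K^2}\Big)^q\Big(1+\frac{K^2}N\Big)^N\le\Big(\frac N{K^2}\Big)^qe^{K^2}.
\end{equation}

\section{Prediction of Fourier coefficients}\label{S4}

Both arguments in this section read the coefficients in order and predict each one from its predecessors. As with mistake bounds in learning theory \cite{Lit}, a sequence is determined by the failures of the predictions, so it suffices to show that these are few. The first argument uses the recursion from Fournier's proof of Paley's theorem \cite{Fou}.

\begin{proof}[Proof of the upper bound in Theorem \ref{CircThm}(ii)]
If $\E(G\langle J\rangle)\le Kn$, then by \eqref{Enrg} the indicator of $J$ has the form $x_k=\int z^{-k}d\mu$, $1\le k\le b$, for a measure $\mu$ of total variation at most $K$. Put $m:=\lceil4eK^2\rceil$, $s:=m^{-1/2}$ and $c:=\sqrt{1-s^2}$. Start with $g=0$ and $h=1$. Before step $a=1,\dots,b$ these will be real polynomials of degree less than $a$, with $|g|^2+|h|^2=1$ on $\T$.

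At step $a$ compute $r:=\int hz^{-a}d\mu$. It equals $h(0)x_a$ plus a quantity determined by $x_1,\dots,x_{a-1}$. If $|r|<h(0)/2$, do nothing; this inequality determines the integer $x_a$. Otherwise mark $a$, put $\sigma:=\operatorname{sgn}r$, and replace $(g,h)$ with
$$
(cg+\sigma sz^a\ov h,\ ch-\sigma sz^a\ov g).
$$
This preserves $|g|^2+|h|^2$, multiplies $h(0)$ by $c$, and replaces $\int\ov g\,d\mu$ with $c\int\ov g\,d\mu+s|r|$. After $j$ marks we therefore have $K\ge\int\ov g\,d\mu\ge jsc^{j-1}/2$. For $j=m$ the last expression exceeds $\sqrt{m/(4e)}\ge K$. So there are fewer than $4eK^2$ marks. The marks and the values $x_a$ at them determine $J$, and \eqref{Binom} completes the proof.
\end{proof}

For Lemma \ref{Cover} we first subtract a sparse polynomial, and then predict the remainder with only $\eta K^2$ failures. In the rest of this section all integrals are over $\T$, and the constants in $O(\cdot)$ are absolute. Put $\gamma_0:=2/\eta$. We take $\eps\in(0,1)$ small in terms of $\eta$, and then $l_0$ large in terms of both.

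\subsection*{Choice of a level}
Let $L_l:=l^{4l}$ and $\delta_l:=\eps/\ln L_l$. For $l\ge l_0$ we have $\ln L_l\ge3$ and $1/L_l\le\delta_l\le1$. The intervals $(\delta_lL_l,\,L_l/\delta_l^2]$, $l\ge l_0$, are disjoint, because $L_{l+1}/L_l\ge(l+1)^4$. The series $\sum\delta_l$ diverges, so we can fix $l_1$ with $\sum_{l=l_0}^{l_1}\delta_l>1$. For each $P$ as in Lemma \ref{Cover} there is then an $l\in[l_0,l_1]$ such that, with $L:=L_l$, $\delta:=\delta_l$ and $T:=LK$,
\begin{equation}\label{Gap}
\int_{\delta T<|P|\le T/\delta^2}|P|\le\delta K.
\end{equation}
The number of values of $l$ depends only on $\eta$, so we may fix one of them.

Put $S:=P\,\I_{\{|P|>\delta T\}}$. Then $\|P-S\|_2^2\le\delta TK$, and $S$ has real Fourier coefficients. Let $x_k$ be an integer nearest to $\wh S(k)$ for $0\le k<N$, and let $x_k:=0$ for other $k$. Put $X:=\sum x_kz^k$ and $R_*:=X-S$. Since $P$ has integer coefficients, $|\wh R_*(k)|\le|\wh P(k)-\wh S(k)|$ for all $k$. Thus
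\begin{equation}\label{Round}
\|R_*\|_2^2\le\delta TK,\qquad |\wh R_*(k)|\le\tfrac12\quad(0\le k<N),\qquad\|P-X\|_2\le2\sqrt L\,K.
\end{equation}
The polynomials $X$ will be the centers of the balls. We have to count them.

We need an analytic damping factor. Such factors are a standard tool in this subject, see \cite{MPS}; they are combined with a choice of scale in \cite{SL}. Let $V$ be analytic in the disk, with $V(0)$ real and with boundary values $\Re V=\delta^{-1}\I_{\{|P|>T/\delta^2\}}$. By Markov's inequality $V(0)\le\delta/L$. The function $h:=1/(1+V)$ satisfies $|h|\le1$, $\Re h\ge0$ and $|1-h|^2\le\Re(1-h)$. Moreover $|h|\le\delta$ where $|P|>T/\delta^2$. Together with \eqref{Gap} this gives
\begin{equation}\label{Damp}
\|1-h\|_2^2\le\delta/L,\qquad\|Sh\|_1\le2\delta K.
\end{equation}
The function $h$ is used only in the analysis. The predictions will not depend on it.

\subsection*{An extremal problem}
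Let $s:=1/\ln L\le\frac13$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(t/T)^s\}$. The function $\psi(|w|)$ is convex, continuously differentiable and $1$-Lipschitz on $\C$. Since $\psi'(K/L)=e^{-2}$,
\begin{equation}\label{Psi}
\tfrac34\,t\psi'(t)\le\psi(t)\le t\psi'(t)\le t,\qquad t\le K/L+e^2t\psi'(t).
\end{equation}
For $-1\le a<N$, call a pair $(Y,R)\in L^1\times L^2$ {\sl admissible at stage $a$} if
$$
\wh Y(k)+\wh R(k)=x_k\quad(k\le a),\qquad|\wh R(k)|\le\tfrac12\quad(0\le k\le a).
$$
Let $\Phi_a$ be the infimum of $\int\psi(|Y|)+\|R\|_2^2/T$ over these pairs. The pair $(S,R_*)$ is admissible at every stage, so
\begin{equation}\label{Budget}
0=\Phi_{-1}\le\Phi_0\le\dots\le\Phi_{N-1}\le2K.
\end{equation}

The infimum is attained. Along a minimizing sequence, $R$ is bounded in $L^2$ and $Y+R$ is bounded in $H^1$. Along a subsequence they converge coefficientwise to elements of $L^2$ and $H^1$, which define an admissible pair. The norm of $R$ does not increase in the limit. Neither does $\int\psi(|Y|)$: it does not increase under Fej\'er means, each fixed Fej\'er mean converges uniformly along the subsequence, and the Fej\'er means of the limit converge to it in $L^1$.

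Fix a minimizer $(Y_a,R_a)$ that depends only on $x_0,\dots,x_a$. Clearly $\wh R_a(k)=0$ for $k>a$, and $\|Y_a\|_1=O(K)$ by \eqref{Psi}. Put $g:=\psi'(|Y_a|)Y_a/|Y_a|$, with $g=0$ where $Y_a=0$. Differentiating along a segment shows that every pair admissible at stage $a$ satisfies
\begin{equation}\label{First}
\Re\int\ov g\,(Y-Y_a)+\frac2T\Re\int\ov R_a(R-R_a)\ge0.
\end{equation}
Adding multiples of $z^k$ to $Y_a$ gives $\wh g(k)=0$ for $k>a$, that is, $z^a\ov g\in H^\infty$. So for every admissible pair
\begin{equation}\label{Orth}
\ov g\,(Y+R-Y_a-R_a)\in zH^1.
\end{equation}
Apart from a part of size $\delta K$, the mass of $S$ lies on a very small set. The minimizers inherit this property.

\begin{lemma}\label{Peak}
For every $a$ we have $\int\min\{|Y_a|,T\}=O(\delta K)$.
\end{lemma}
\begin{proof}
Put $Q:=R_*-R_a$. Apply \eqref{Orth} to $(S,R_*)$, multiply by $h$ and integrate:
$$
\int|gY_a|\,h=\int\ov ghS+\int\ov gQ-\int\ov g(1-h)Q.
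$$
By \eqref{Orth} and \eqref{First},
$$
\Re\int\ov gQ=-\Re\int\ov g(S-Y_a)\le\frac2T\Re\int\ov R_aQ\le\frac{\|R_*\|_2^2-\|Q\|_2^2}T.
$$
Also $|\int\ov g(1-h)Q|\le\frac T4\|1-h\|_2^2+\frac1T\|Q\|_2^2$. Hence $\int|gY_a|\Re h\le4\delta K$ by \eqref{Round} and \eqref{Damp}. By \eqref{Psi},
$$
\min\{|Y_a|,T\}\le T\,\I_{\{\Re h<1/2\}}+K/L+2e^2|gY_a|\Re h.
$$
The set $\{\Re h<\frac12\}$ has measure at most $4\delta/L$, and $1/L\le\delta$. Integration finishes the proof.
\end{proof}

Our prediction of $x_{a+1}$ is $\wh Y_a(a+1)$. The next lemma compares its error with the increase of $\Phi_a$.

\begin{lemma}\label{Step}
For $-1\le a<N-1$ put $r_a:=x_{a+1}-\wh Y_a(a+1)$ and $\gamma_a:=K(\Phi_{a+1}-\Phi_a)$. Then

{\rm(i)} $|r_a|^2=O(L\gamma_a)$;

{\rm(ii)} if $\gamma_a\le\gamma_0$, then $|r_a|<\frac23$.

\noindent Here and below $\gamma_0$ always denotes the threshold $2/\eta$.
\end{lemma}
\begin{proof}
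Write $r$ and $\gamma$ for $r_a$ and $\gamma_a$, and put $\Delta Y:=Y_{a+1}-Y_a$, $\Delta R:=R_{a+1}-R_a$. Then $\Delta Y+\Delta R=z^{a+1}D$, where $D\in H^1$ and $D(0)=r$. Let
$$
B:=\psi(|Y_{a+1}|)-\psi(|Y_a|)-\Re(\ov g\,\Delta Y)\ge0.
$$
By \eqref{First}, $\int B+\|\Delta R\|_2^2/T\le\gamma/K$. Since $\gamma\le2K^2$, we get
\begin{equation}\label{Gain}
\int B\le\gamma/K\le\sqrt{2\gamma},\qquad\|\Delta R\|_2^2\le L\gamma.
\end{equation}
Let $\Omega$ be the set where $|Y_a|>T$ or $|Y_{a+1}|>T$. Its measure is $O(\delta/L)$ by Lemma \ref{Peak}.

Off $\Omega$ put $\rho:=\max\{|Y_a|,|Y_{a+1}|,K/L\}$. For $0<|w|<\rho$ the Hessian of $\psi(|w|)$ is at least $s|w|^{s-1}T^{-s}\ge s/(e^2\rho)$. Therefore $B\ge s|\Delta Y|^2/(2e^2\rho)$ off $\Omega$. By the Cauchy--Schwarz inequality and Lemma \ref{Peak},
\begin{equation}\label{Off}
\Big(\int_{\Omega^c}|\Delta Y|\Big)^2\le\frac{2e^2}s\cdot\frac\gamma K\int_{\Omega^c}\rho=O(\gamma\,\delta\ln L)=O(\eps\gamma).
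\end{equation}

Next put $\zeta:=\ov gY_{a+1}$. Convexity of $\psi$ gives $B\ge|\zeta|-\Re\zeta$, so $(\Im\zeta)^2\le2|\zeta|B$ and $\|\Im\zeta\|_1=O(\sqrt\gamma)$. The function $H:=\ov gz^{a+1}D$ lies in $zH^1$, and $\Im H=\Im\zeta+\Im(\ov g\,\Delta R)$ because $\ov gY_a$ is real. Kolmogorov's theorem on conjugate functions \cite[Ch.\,VII]{Zyg} states that $\int|H|^{1/2}=O(\|\Im H\|_1^{1/2})$ for $H\in zH^1$. Thus $\int|H|^{1/2}=O((L\gamma)^{1/4})$.

Where $|g|\ge\frac12$ we have $|D|\le2|H|$. At a point of $\Omega$ with $|g|<\frac12$ we have $|Y_a|<T<|Y_{a+1}|$, and \eqref{Psi} gives $B\ge\frac14|Y_{a+1}|\ge\frac18|\Delta Y|$. So almost everywhere
$$
|D|\le|\Delta R|+|\Delta Y|\,\I_{\Omega^c}+8B+2|H|.
$$
By subharmonicity, \eqref{Gain} and \eqref{Off},
\begin{equation}\label{Half}
|r|^{1/2}\le\int|D|^{1/2}=O\big((L\gamma)^{1/4}\big).
\end{equation}
This proves (i).

Now let $\gamma\le\gamma_0$. Choose $\omega\in\T$ with $\omega r=|r|$, and put
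$$
\Lambda:=20L\gamma_0,\qquad u:=\omega z^{-a-1}\Delta R,\qquad q:=\Re u+\frac{|u|^2}{2\Lambda}\ge-\frac\Lambda2.
$$
The inequalities $\ln t\le t-1\le\frac12(t^2-1)$ give $\Lambda\ln|1+\omega D/\Lambda|\le q+|\Delta Y|$. We use this off $\Omega$ in Jensen's inequality for the analytic function $1+\omega D/\Lambda$:
$$
\Lambda\ln\Big(1+\frac{|r|}\Lambda\Big)\le\int q+\int_{\Omega^c}|\Delta Y|+\Lambda\int_\Omega\Big(\frac12+\ln(1+|D|)\Big).
$$
We have $|\int u|=|\wh R_{a+1}(a+1)|\le\frac12$, so the first term is at most $\frac12+\frac1{40}$ by \eqref{Gain}. The second is $O(\sqrt{\eps\gamma_0})$. Since $\ln(1+|D|)\le5\ln L+|D|^{1/2}/L^2$, the third is $O(\eps\gamma_0+\gamma_0^{5/4}L^{-3/4})$ by \eqref{Half}. For small $\eps$ and large $l_0$ the sum is at most $0.6$. If $|r|\ge\frac23$, the left side is at least $20\ln\frac{31}{30}>0.65$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{Cover}]
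Call step $a$ {\sl costly} if $\gamma_a>2/\eta$. By \eqref{Budget} there are at most $\eta K^2$ costly steps, and $\sum|r_a|^2=O(LK^2)$ by Lemma \ref{Step}(i). We reconstruct $X$ in order, using the numbers $p_a:=\Re\wh Y_a(a+1)$, which depend only on the coefficients already found.

Record the set of costly steps, and the integers $x_{a+1}-\lfloor p_a\rfloor$ at them. These integers have $\ell^1$ norm $O(LK^2)$. At every other step $|x_{a+1}-p_a|<\frac23$. If $p_a$ is within $\frac13$ of an integer, this determines $x_{a+1}$. Otherwise one more bit determines it, and $|r_a|>\frac13$, so $O(LK^2)$ such bits are needed in all. By \eqref{Binom} there are at most $(N/K^2)^{\eta K^2}e^{O(LK^2)}$ polynomials $X$. Since $L$ and the number of values of $l$ are bounded in terms of $\eta$, the lemma follows from \eqref{Round}.
\end{proof}

\section{Riesz products}\label{S5}

In this section we prove Lemma \ref{Local}. We select frequencies from the support of $x$ for as long as they behave like independent ones. Too many of them would force the norm above $K$, and once the selection stops the support is confined to a small known set. This is the fingerprint scheme of Kleitman and Winston \cite{KW}. Independence is tested with products of the kind used by Salem and Zygmund \cite{SZ}.

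Integrals are now over $\Theta$. The constants in $O(\cdot)$ depend on $\eta$ and $M$, but not on the small parameter $\tau$ introduced below. Put $\alpha:=\eta/10$ and $m:=\lceil(1+\eta)\kappa^{-2}K^2\rceil$.

\subsection*{The test function}
We may assume that some $x$ satisfies the conditions of the lemma, so that $\|F_*\|_1\le(M+1)K$. Let $f:=F_*\I_{\{|F_*|\le tK\}}$, where $t$ is defined by $M\sqrt{(M+1)/t}=\alpha$. For each $x$ to be counted, the Markov and Cauchy--Schwarz inequalities show that $F:=f+F_x$ satisfies
\begin{equation}\label{Trunc}
\|F\|_1\le(1+\alpha)K,\qquad\|F\|_2\le(t+M)K.
\end{equation}

For $\xi,y\in\F$ write $\langle\xi,y\rangle:=\Re(\ov\xi y)$. Fix an odd function $\phi(y)=\sum_{\xi\in\Xi}c_\xi e^{i\langle\xi,y\rangle}$, with $\Xi\subset\F$ finite, such that $|\phi|\le1$ and
$$
\Big(\EE\big|\phi(Z)-Z/|Z|\big|^2\Big)^{1/2}\le\frac\alpha{2(t+M)}.
$$
A Fej\'er mean of a continuous odd periodic approximation to $y/|y|$ will do. Put $\sigma_\xi^2:=\EE\langle\xi,Z\rangle^2$ and $c'_\xi:=c_\xi e^{-\sigma_\xi^2/2}$. Then $\sum c'_\xi=\EE\phi(Z)=0$. Let $\ell(y):=\sum ic'_\xi\langle\xi,y\rangle$. The orthogonal projections of $\phi(Z)$ and $Z/|Z|$ onto the span of $Z$ and $\ov Z$ are $\ell(Z)$ and $\kappa Z$. Consequently
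\begin{equation}\label{Lin}
|\ell(y)-\kappa y|\le\frac{\alpha|y|}{t+M}\qquad(y\in\F).
\end{equation}

\subsection*{Selection of frequencies}
Suppose that distinct $k_1,\dots,k_j$ have been selected from the support of $x$, where $j\le m$. Put $v_l:=\operatorname{sgn}(x_{k_l})e_{k_l}$ and $Y_j:=m^{-1/2}\sum_{l\le j}v_l$. For each $\xi\in\Xi$, which we omit from the notation, define
$$
U_j:=\prod_{l\le j}\Big(1+\frac{i\langle\xi,v_l\rangle}{\sqrt m}\Big)-1,\qquad W_j:=U_j-i\langle\xi,Y_j\rangle.
$$
Then $\|U_j\|_\infty=O(1)$ and $\|W_j\|_2=O(1)$. We want the Fourier coefficients of the nonlinear part $W_j$ to stay essentially below $\lambda:=\tau/\sqrt m$. Define the excess $V_j$ and the set $\Sigma_j$ by
$$
\wh V_j(y):=\big(|\wh W_j(y)|-\lambda\big)_+\operatorname{sgn}\wh W_j(y),\qquad\Sigma_j:=\{y:|\wh W_j(y)|\ge\lambda/2\}.
$$
Here $y$ runs over the dual group of $\Theta$, and $\operatorname{sgn}w=w/|w|$. We have $\|V_j\|_2=O(1)$ and $|\Sigma_j|=O(m/\tau^2)$.

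Call $k\in\{1,\dots,b\}$ {\sl blocked} if it has already been selected, or if for some $\xi\in\Xi$ and $u=\pm k$ one of the numbers
\begin{equation}\label{Block}
\Big|\int\ov fz^u\Big|,\quad\Big|\int\ov fU_jz^u\Big|,\quad\sqrt m\,\Big|\int\ov V_jU_jz^u\Big|,\quad\sum_{y\in\Sigma_j}|\wh U_j(y-u)|^2
\end{equation}
exceeds $\tau^3$. By Bessel's inequality the squares of the first three numbers have sum $O(m)$ over $u$, and the fourth has sum $O(m/\tau^2)$. So $O(m/\tau^6)$ frequencies are blocked at any given stage.

Let $k_{j+1}$ be the least element of the support of $x$ that is not blocked at stage $j$. Stop if there is none, or if $j=m$.

\begin{lemma}\label{Stop}
If $\tau$ is small in terms of $\eta$ and $M$, and $K$ is large in terms of $\eta$, $M$ and $\tau$, then the selection stops with $j<m$.
\end{lemma}
\begin{proof}
Suppose that it reaches $j=m$. We can write $\langle\xi,e_k\rangle=wz^k+\ov wz^{-k}$, where $w$ depends only on $\xi$ and $2|w|^2=\sigma_\xi^2$. The increments of $W_j$ are
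$$
\Delta_j:=W_{j+1}-W_j=im^{-1/2}\,U_j\langle\xi,v_{j+1}\rangle.
$$
Since $k_{j+1}$ was not blocked, the last two conditions in \eqref{Block} give
\begin{equation}\label{Incr}
2\Big|\int\ov V_j\Delta_j\Big|+\sum_{y\in\Sigma_j}|\wh\Delta_j(y)|^2\le\frac{C_1\tau^3}m,\qquad C_1=O(1).
\end{equation}

We show by induction that $\|V_j\|_2^2\le C_1\tau^3j/m$. If this holds for $j$, then all coefficients of $U_j$ are $O(\tau^{3/2}+m^{-1/2})$. For small $\tau$ and large $m$, all coefficients of $\Delta_j$ are then at most $\lambda/2$, so $\wh V_{j+1}$ vanishes outside $\Sigma_j$. On $\Sigma_j$ we have $|\wh V_{j+1}|\le|\wh V_j+\wh\Delta_j|$, because $|\wh V_{j+1}(y)|$ is the distance from $\wh W_{j+1}(y)$ to the disk of radius $\lambda$ about zero. Squaring, summing and using \eqref{Incr} completes the induction.

Since $x$ is an integer vector, $\sum|x_k|\le M^2K^2$. Therefore
$$
\Big|\int\ov F_xW_m\Big|\le\sqrt2\,\lambda M^2K^2+MK\|V_m\|_2=O(\tau K).
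$$
The first two conditions in \eqref{Block}, summed over the steps, show that $\int\ov fY_m$ and $\int\ov fW_m$ are also $O(\tau K)$. Finally, $\int\ov F_xY_m=m^{-1/2}\sum_l|x_{k_l}|\ge\sqrt m$. Altogether,
\begin{equation}\label{Pair}
\Re\int\ov FY_m\ge\sqrt m-O(\tau K),\qquad\int\ov FW_m=O(\tau K).
\end{equation}

Expanding the logarithm of the product gives
$$
1+U_m=\exp\Big(i\langle\xi,Y_m\rangle+\frac{\sigma_\xi^2}2+\Re\frac{w^2}m\sum_{l\le m}z^{2k_l}+O(m^{-1/2})\Big).
$$
The average of the $z^{2k_l}$ is bounded and has $L^2$ norm $m^{-1/2}$. So $e^{i\langle\xi,Y_m\rangle}$ and $e^{-\sigma_\xi^2/2}(1+U_m)$ differ by $O(m^{-1/2})$ in $L^2$. Summing over $\xi$ and using $\sum c'_\xi=0$,
$$
\Big\|\phi(Y_m)-\ell(Y_m)-\sum_{\xi\in\Xi}c'_\xi W_m\Big\|_2=O(m^{-1/2}).
$$
As $\|Y_m\|_2=1$, the estimates \eqref{Trunc}, \eqref{Lin} and \eqref{Pair} now yield
$$
(1+\alpha)K\ge\Re\int\ov F\phi(Y_m)\ge\kappa\sqrt m-\alpha K-O(\tau K)-O(1).
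$$
But $\kappa\sqrt m\ge\sqrt{1+\eta}\,K\ge(1+4\alpha)K$. This is a contradiction for small $\tau$ and large $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Local}]
Fix $\tau$ as in Lemma \ref{Stop}. Record the unordered set of selected frequencies together with their signs. This determines the order of selection, since at each step the frequency chosen is also the least unblocked element of the recorded set. Hence the record determines the final blocked set, which contains the support of $x$ and has $O(K^2/\tau^6)$ elements. Since $\sum|x_k|\le M^2K^2$, each record arises from at most $e^{O(K^2/\tau^6)}$ vectors $x$. By \eqref{Binom} there are at most $2^me^{K^2}(b/K^2)^{m-1}$ records, and $m-1\le(1+\eta)\kappa^{-2}K^2$.
\end{proof}

\section{Large deviations}\label{S6}

The lower bounds rest on the Gaussian approximation that underlies \eqref{Kosh}.

\begin{proof}[Proof of Lemma \ref{Lower}]
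Fix $\eta\in(0,1)$, and put $\nu:=(1-\eta)^2\kappa^{-2}K^2$ and $p:=\nu/|I|\to0$. Include each $k\in I$ in $J$ independently with probability $p$, and let $x$ be the indicator of $J$. The mean of $F_x$ has $L^2$ norm $\sqrt{p\nu}=o(K)$.

For each $z\in\Theta$, the sum $\nu^{-1/2}\sum_{k\in I}(x_k-p)e_k(z)$ has independent centered terms bounded by $\sqrt{2/\nu}$. Its covariance differs from that of $Z$ by $O\big(p+|I|^{-1}|\sum_{k\in I}z^{2k}|\big)$, which tends to zero in $L^2(\Theta)$. Its second moment is at most $2$. Lindeberg's theorem therefore gives
$$
\EE\|F_x\|_1=(\kappa+o(1))\sqrt\nu=(1-\eta+o(1))K.
$$
By the inequalities of Markov and Chebyshev, with probability at least $\eta-o(1)$ we have both $\|F_x\|_1\le K$ and $(1-\eta)\nu\le|J|\le\kappa^{-2}K^2$. Each such $J$ has probability at most $p^{(1-\eta)\nu}$. So there are at least $(\eta-o(1))p^{-(1-\eta)\nu}$ of them, and $\eta$ is arbitrary.
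\end{proof}

\begin{proof}[Proof of Theorem \ref{DevThm}]
We are in case (R), and the event is $\|F_x\|_1\le K:=t\kappa\sqrt d$. Since $\ln\binom bd\sim d\ln\frac bd$, we must show that it contains $\exp\big((t^2+o(1))d\ln\frac bd\big)$ sets. The upper bound is Lemma \ref{Local} with $F_*=0$ and $M=1/(t\kappa)$.

For the lower bound apply Lemma \ref{Lower} with $I=\{d+1,\dots,b\}$ and with $K-\ln^2d$ in place of $K$. Each resulting set $J'$ has fewer than $d$ elements. Complete it by adding $\{1,\dots,d-|J'|\}$. The added cosine sum is $O(\min\{d,1/|\theta|\})$ at $z=e^{i\theta}$, $|\theta|\le\pi$. As $d<n$, its norm in $L^1(\Theta)$ is $O(\ln d)$. The completed sets are distinct, and for large $d$ they belong to the event.
\end{proof}

\section{Toeplitz graphs and general graphs}\label{S7}

Let $A$ be the adjacency matrix of the Toeplitz graph with jump set $J\subseteq\{1,\dots,b\}$, and put $f:=\sum_{k\in J}(z^k+z^{-k})$. We claim that
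\begin{equation}\label{Toep}
(n-b)\|f\|_{L^1(\T)}\le\E(A)\le n\|f\|_{L^1(\T)}.
\end{equation}
Indeed, $A=\int_\T f(z)\,v_zv_z^*$ with $v_z:=(1,z,\dots,z^{n-1})^T$, which gives the upper bound. For $z\in\T$ the vectors $n^{-1/2}v_{z\omega}$, $\omega^n=1$, form an orthonormal basis. The diagonal entries of $A$ in this basis are values of $f-\frac1n\sum|k|\wh f(k)z^k$, and the sum of their moduli is at most $\E(A)$. Average over $z$ and use the conjugate Bernstein inequality $\|\sum|k|\wh f(k)z^k\|_1\le b\|f\|_1$ \cite[Ch.\,X]{Zyg}. This proves \eqref{Toep}.

For fixed $b$, the norm $\|f\|_{L^1(\T)}$ is the limit of \eqref{Enrg} as the number of vertices grows. So Theorem \ref{CircThm}(i) also counts the sets $J$ with $\|f\|_{L^1(\T)}\le K$. By \eqref{Toep} it holds for Toeplitz graphs when $b=o(n)$.

\begin{proof}[Proof of Theorem \ref{GenThm}]
Let $q$ be the largest integer with $(q+\sqrt q)\sqrt n\le E$, so that $q\sim E/\sqrt n=o(n)$. For any $q\times(n-q)$ zero-one matrix $X$, the matrix $2X$ is the all-ones matrix plus a sign matrix. The corresponding bipartite graph therefore has energy $2\E(X)\le\sqrt{qn}+q\sqrt n\le E$. These $2^{q(n-q)}$ graphs give the lower bound.

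For the upper bound let $A$ be an adjacency matrix with $\E(A)\le E$, and let $a_i$ be the diagonal entries of $|A|=(A^2)^{1/2}$. These are the vertex energies of \cite{AFJ}, and $\sum a_i\le E$. The columns $u_i$ of $|A|^{1/2}$ and the vectors $v_i:=\operatorname{sgn}(A)u_i$ satisfy $A_{ij}=u_i\cdot v_j$ and $|u_i|^2=|v_i|^2=a_i$. Call $i$ {\sl heavy} if $a_i>\tau:=\sqrt n/\ln^3n$, and {\sl light} otherwise. The number $m$ of heavy vertices is at most $E/\tau=o(n)$. We describe the graph in binary, beginning with $n$ bits for the heavy set.

The edges between light vertices are encoded by random projections, as in \cite{JL}. For light $i$ put $k_i:=\lceil C(1+\tau a_i)\ln n\rceil$, where $C$ is a large absolute constant. For light $i,j$ we have $k:=\min\{k_i,k_j\}\ge C(1+a_ia_j)\ln n$. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. By Bernstein's inequality for subexponential variables,
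$$
\Big|\frac1k\sum_{l\le k}(g_l\cdot u_i)(g_l\cdot v_j)-A_{ij}\Big|\le\frac14
$$
with probability at least $1-n^{-3}$. So we can fix the $g_l$ such that this holds for all light pairs, and such that all the numbers $g_l\cdot u_i$ and $g_l\cdot v_i$ with $l\le k_i$ have modulus at most $n$. These numbers, rounded to multiples of $n^{-2}$, determine the edges between light vertices. They take $O((n+\tau E)\ln^2n)=o(E\sqrt n)$ bits.

Let $X$ be the $m\times n'$ block of $A$ that joins heavy to light vertices, where $n'=n-m$. If $D$ is the diagonal sign matrix of this partition, then $2\E(X)=\E(\frac12(A-DAD))\le E$. The edges between heavy vertices and the integer matrix $XX^T$ take $O(m^2\ln n)=o(E\sqrt n)$ bits. It remains to count the zero-one matrices with a given $XX^T$.

Choose one of them uniformly at random and let $y$ be its first column. The columns are identically distributed, so $\EE yy^T=XX^T/n'$. By Gram--Schmidt this matrix is $QQ^T$, where $Q$ is lower triangular and $Q_{ii}$ is the $L^2$ distance from $y_i$ to the span of $y_1,\dots,y_{i-1}$. Let $p_i:=\EE(y_i\,|\,y_1,\dots,y_{i-1})$. Then $\EE\,p_i(1-p_i)=\EE(y_i-p_i)^2\le Q_{ii}^2$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. By the chain rule, the entropy of $y$ in bits is at most
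$$
2\sum_i\EE\sqrt{p_i(1-p_i)}\le2\operatorname{tr}Q\le2\E(Q)=\frac{2\E(X)}{\sqrt{n'}}\le\frac E{\sqrt{n'}}.
$$
By subadditivity over the $n'$ columns there are at most $2^{E\sqrt n}$ such matrices.
\end{proof}

\section{Conclusions and generalizations}\label{S8}

In the sparse range, the Gaussian constant that gives the typical energy of a band circulant also gives the number of band circulants of small energy. The count has a consequence for individual sets as well. If a finite set $A\subset\Z^r$ is not contained in a hyperplane, then
\begin{equation}\label{Dim}
\Big\|\sum_{a\in A}z^a\Big\|_{L^1(\T^r)}\ge\Big(\frac{\sqrt\pi}2-o(1)\Big)\sqrt r\qquad(r\to\infty),
\end{equation}
whatever the size of $A$. The constant is attained by $1+z_1+\dots+z_r$.

To prove \eqref{Dim}, translate $A$ into the positive orthant and call the norm $K$. For all but $o(Q^r)$ vectors $t\in\{1,\dots,Q\}^r$, the map $a\mapsto a\cdot t$ is injective on $A$ and its image has norm at most $K+1$. This follows by approximating $|\sum z^a|$ uniformly by a trigonometric polynomial. The images lie in $\{1,\dots,O_A(Q)\}$, and each comes from at most $|A|!$ such vectors $t$. Letting $Q\to\infty$ in Theorem \ref{SumThm} gives $r\le(\frac4\pi+\eta)\max\{K+1,K_0(\eta)\}^2$ for every $\eta>0$, with $K_0(\eta)$ independent of $A$.

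Two questions remain open. We expect the constant $\frac\pi4$ to hold for all $b<\frac n2$, but when $b/n\to\frac12$ we have proved only the bounds of Theorem \ref{CircThm}(ii). The obstacle is that sets invariant under a large subgroup of $\Z_n$ can be both numerous and far apart, so Lemma \ref{Cover} has no direct periodic analog. Also, we do not determine the count when $K$ is a fixed multiple of $\sqrt b$, which amounts to the full lower tail rate function for the ensemble of \cite{Kos} with $p=\frac12$. Theorem \ref{CircThm} describes only its behavior as this multiple tends to zero.

\begin{thebibliography}{99}
\bibitem{Ald} K. Aldaleh et al., The Fourier ratio and complexity of signals, arXiv:2511.19560.
\bibitem{Als} A. E. Alsalem, A proof of the inverse and strong Littlewood conjectures, arXiv:2612.03970.
\bibitem{AFJ} O. Arizmendi, J. Fernandez Hidalgo, O. Juarez-Romero, Energy of a vertex, arXiv:1805.05483.
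\bibitem{Bed} B. Bedert, Large sum-free subsets of sets of integers via $L^1$-estimates for trigonometric series, arXiv:2502.08624.
\bibitem{BSh} S. Blackburn, I. Shparlinski, On the average energy of circulant graphs, Linear Algebra Appl. 428 (2008).
\bibitem{BG} T. Bloom, B. Green, Remarks on the inverse Littlewood conjecture, arXiv:2602.16482.
\bibitem{BS} J. Bruck, R. Smolensky, Polynomial threshold functions, $AC^0$ functions, and spectral norms, SIAM J. Comput. 21 (1992).
\bibitem{Fou} J. Fournier, An interpolation problem for coefficients of $H^\infty$ functions, Proc. Amer. Math. Soc. 42 (1974).
\bibitem{HR} I. Haviv, O. Regev, The list-decoding size of Fourier-sparse Boolean functions, arXiv:1504.01649.
\bibitem{JL} W. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984).
\bibitem{KW} D. Kleitman, K. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982).
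\bibitem{Kon} S. Konyagin, On the Littlewood problem, Izv. Akad. Nauk SSSR Ser. Mat. 45 (1981).
\bibitem{Kos} S. Koshkin, The asymptotic trace norm of random circulants and the graph energy, arXiv preprint, 2016.
\bibitem{LSG} X. Li, Y. Shi, I. Gutman, Graph Energy, Springer, 2012.
\bibitem{Lit} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2 (1988).
\bibitem{MPS} O. C. McGehee, L. Pigno, B. Smith, Hardy's inequality and the $L^1$ norm of exponential sums, Ann. of Math. 113 (1981).
\bibitem{Nik} V. Nikiforov, The energy of graphs and matrices, J. Math. Anal. Appl. 326 (2007).
\bibitem{SZ} R. Salem, A. Zygmund, On lacunary trigonometric series, Proc. Nat. Acad. Sci. USA 33 (1947).
\bibitem{SL} The strong Littlewood conjecture for every $N$ and a simpler inverse theorem, arXiv:2612.39753.
\bibitem{Zyg} A. Zygmund, Trigonometric Series, 2nd ed., Cambridge University Press, 1959.
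\end{thebibliography}
\end{document}
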